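# NEURAL NETWORK LEAST SQUARES UNDER TWICE CENSORING: UNIVERSAL CONSISTENCY AND LIMITS ON NETWORK GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted least squares regression for a twice censored response, over networks on $\mathbb R^d$ with $k_n\to\infty$ squashing neurons and total outer weight at most $B_n\to\infty$. Let $p=2d/(d+1)$. A clipped estimator is shown to converge in $L_2$, almost surely and in the mean, when $\min\{k_n\log B_n,B_n^p\}=o(n)$. We assume only independent censoring, a finite second moment, and that almost every response value has a positive chance of being observed. For the threshold activation, the condition $k_n\log(1+(B_n\wedge n)^p/k_n)=o(n)$ is necessary and sufficient for the universal consistency of all estimators that minimize the criterion up to a vanishing tolerance. For every squashing activation, we determine exactly which power growth rates of $k_n$ and $B_n$ have this property.

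*Keywords.* Neural networks, least squares, twice censored data, universal consistency, metric entropy.

2020 Mathematics Subject Classification. Primary 62G08; Secondary 62N01, 68T07.

## 1. Introduction

Networks with one hidden layer approximate every square integrable function (Hornik (1991) [12]), which makes them natural candidates for nonparametric regression. Their size must grow with the sample, and one wants to know how fast it may grow. For complete data, Lugosi and Zeger (1995) [18] proved universal consistency of least squares with $k_n$ neurons and total outer weight $B_n$ when
$$k_nB_n^4\log(k_nB_n^2)=o(n);\tag{1.1}$$
see also Györfi et al. (2002) [9, Chapter 16]. Bartlett (1998) [2] showed that the weights alone can control generalization. Bounds that do not depend on the width were obtained for regularized ReLU networks by Yang and Zhou (2023) [26] and by Zhan and Xia (2024) [27]. Siegel and Xu (2021) [23], continuing Makovoz (1996) [19], found the exact order of the entropy of sigmoidal networks with bounded total weight and unlimited width. In the opposite direction, Baum (1988) [3] and Bubeck et al. (2020) [4] studied the width and weight needed to memorize a sample. Lin, Wang and Zhou (2021) [17] showed that overparameterized deep ReLU networks have both good and bad empirical minimizers.

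For right censored responses, empirical risk minimization was studied by Kohler et al. (2002) [15] and by Ausset et al. (2019) [1]. The twice censored model and its product-limit estimators are due to Patilea and Rolin (2006) [21]. Kebabi et al. (2011) [14] introduced least squares in this model, and wavelet and spline versions followed in Douas et al. (2023) [7] and Laroussi (2024) [16]. The closest work to ours is Idiou, Bourezaz and Laroussi (2025) [13]. Their Theorem 3.1 gives consistency of the clipped neural network estimator under (1.1). Almost sure convergence requires in addition $B_n^4=o(n^{1-\lambda})$ for some $\lambda>0$. The response is bounded there, the censoring laws are continuous, and the probability of observing the response is bounded away from zero.

We remove these three distributional restrictions and replace (1.1) by a much weaker condition, which gives almost sure convergence by itself. We then prove a converse. The result is a necessary and sufficient growth condition for threshold networks, and for all squashing networks in the regimes of Corollary 4.2. For example, if $k_n\asymp n^\alpha$ and $B_n\asymp n^\beta$ with $\alpha,\beta>0$, condition (1.1) asks for $\alpha+4\beta<1$. The exact condition is
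$$\alpha<1\quad\text{or}\quad\beta<\frac{d+1}{2d}.$$

For bounded uncensored responses, the sufficiency of $\min\{k_n\log B_n,B_n^{2d/(d+1)}\}=o(n)$ can be read from known entropy bounds. Our contributions are the treatment of unbounded censoring weights and responses, an entropy bound that uses width and weight jointly, and the converse. To our knowledge, the resulting characterization is new even for complete data.

## 2. Neural network space

Let $X\in\mathbb R^d$ have law $\mu$, let $Y\ge0$, and let $q(x)=E(Y\mid X=x)$. We write $\|\cdot\|$ for the norm of $L_2(\mu)$ and $\|\cdot\|_n$ for the empirical norm. Unless stated otherwise, $C$ denotes a constant that depends only on $d$ and may change from line to line.

A *squashing function* is a nondecreasing function $\sigma$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. Examples are the logistic, arctangent and Gaussian squashers and the *threshold* $1_{[0,\infty)}$. Put
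$$\mathcal F(k,B)=\Big\{x\mapsto\zeta_0+\sum_{i=1}^k\zeta_i\,\sigma(a_i\cdot x+b_i):\ a_i\in\mathbb R^d,\ b_i\in\mathbb R,\ \sum_{i=0}^k|\zeta_i|\le B\Big\}.$$
This is the class of [9, Chapter 16], on which the proof in [13] relies. Throughout, $\mathcal F_n=\mathcal F(k_n,B_n)$, where $k_n\to\infty$ and $2\le B_n\to\infty$. These classes have Borel parametrizations, so the suprema and selections below are measurable after completion.

The censoring variables $L,R\ge0$ have distribution functions $F_L,F_R$, and $S_R=1-F_R$. We observe independent copies $(X_i,Z_i,A_i)$ of $(X,Z,A)$, where
$$Z=\max(Y\wedge R,L),\qquad A=\begin{cases}0&\text{if }L<Y<R,\\1&\text{if }L<R\le Y,\\2&\text{if }Y\wedge R\le L.\end{cases}$$
Let $D_j(s)=\#\{i:Z_i=s,\ A_i=j\}$ and $N(s)=\#\{i:Z_i\le s\}$. The product-limit estimators of [21] are
$$F_n(t)=\prod_{s>t}\Big(1-\frac{D_2(s)}{N(s)}\Big),\qquad S_n(t)=\prod_{s\le t}\Big(1-\frac{D_1(s)}{nF_n(s-)-N(s-)}\Big),$$
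where each product runs over the points with nonzero numerator. The empirical risk is
$$\mathcal R_n(f)=\sum_{i=1}^nW_i\,(f(X_i)-Z_i)^2,\qquad W_i=\frac{1_{\{A_i=0\}}}{nF_n(Z_i-)S_n(Z_i)},$$
with $W_i=0$ when $A_i\neq0$. If $F_L$ is continuous, the left limit makes no difference almost surely, and this is the criterion of [13].

The infimum of $\mathcal R_n$ need not be attained. We therefore call *least squares estimator* any sequence $\tilde q_n\in\mathcal F_n$ such that
$$\mathcal R_n(\tilde q_n)\le\inf_{f\in\mathcal F_n}\mathcal R_n(f)+e_n\tag{2.1}$$
for some deterministic $e_n\to0$. Clipping at level $K$ is denoted by $T_Ky=\max(0,\min(y,K))$.

Our assumptions are the following.

- **H1**: $(X,Y)$, $L$ and $R$ are mutually independent.
- **H2**: $G(Y)>0$ almost surely, where $G(y)=P(L<y<R)=F_L(y-)S_R(y)$.
- **H3**: $EY^2<\infty$.

Set $w=1_{\{A=0\}}/G(Z)$. Under H1 and H2,
$$E[w\,\varphi(X,Z)]=E\varphi(X,Y)\qquad\text{for every measurable }\varphi\ge0.\tag{2.2}$$
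The argument of [13] also rests on this identity, and its case $\varphi=1$ is exactly H2. Some condition of this kind is unavoidable, since values of $Y$ beyond the support of $R$ can be changed without affecting the data.

The size of $\mathcal F_n$ will be measured by
$$\Psi_n=\min\{k_n\log B_n,\ B_n^p\},\qquad\Phi_n=k_n\log\Big(1+\frac{(B_n\wedge n)^p}{k_n}\Big),\qquad p=\frac{2d}{d+1}.$$
The function $k\log(1+x/k)$ increases in both variables and is concave in $x$. We put $\Gamma_n=\Phi_n$ if $\sigma$ is the threshold, and $\Gamma_n=\Psi_n$ otherwise. Since $\Phi_n\le C\Psi_n$, the condition $\Psi_n=o(n)$ implies $\Gamma_n=o(n)$ for every $\sigma$.

When no bound on $Y$ is available, the clipping level is chosen from the data. Let
$$J_n=\big\lceil(n/\Gamma_n)^{1/9}\big\rceil,\qquad V_n=\frac{(\mathcal R_n(0)-\mathcal R_n(\tilde q_n))_+}{\sum_iW_i},$$
with $0/0=0$, and define
$$K_n=\max\big\{K\in\{1,\dots,J_n\}:\ \|T_K\tilde q_n\|_n^2\le V_n+1/K\big\}.\tag{2.3}$$
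The set in (2.3) always contains $K=1$.

## 3. Consistency of the censored neural network estimator

**Theorem 3.1.** *Assume H1–H3, and let $k_n,B_n\to\infty$. Suppose either that $\sigma$ is any squashing function and $\Psi_n=o(n)$, or that $\sigma$ is the threshold and $\Phi_n=o(n)$. Then every least squares estimator satisfies, almost surely and in the mean,*

(a) *$\displaystyle\int(T_K\tilde q_n-T_Kq)^2\,d\mu\to0$ for every $K>0$;*

(b) *$\displaystyle\int(T_{K_n}\tilde q_n-q)^2\,d\mu\to0$.*

If $Y\le K$, then $T_Kq=q$, and (a) gives both conclusions of [13, Theorem 3.1] for the same estimator. The proof needs a strong law for the weights and several entropy bounds.

### 3.1. The censoring weights

We use the theorem of Stute and Wang [24] in the following form. Let a lifetime with distribution function $F$ and a censoring time be independent and continuously distributed, and let $\tau$ be the right endpoint of their minimum. Then the Kaplan–Meier integral of any $F$-integrable $\varphi$ converges to $\int_{-\infty}^\tau\varphi\,dF$, almost surely and in $L_1$. Breaking ties at random gives the next version.

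**Lemma 3.2.** *Let $(V_i,\Delta_i)$ be i.i.d. in $\mathbb R\times\{0,1\}$. Order the first $m$ pairs by increasing $V$, placing $\Delta=0$ first within ties, and put*
$$\omega_j=\frac{\Delta_{(j)}}{m-j+1}\prod_{l<j}\Big(1-\frac{\Delta_{(l)}}{m-l+1}\Big)=\frac{\Delta_{(j)}}m\prod_{l<j}\Big(1-\frac{1-\Delta_{(l)}}{m-l+1}\Big)^{-1}.$$
*Let $S^*(t)$ be the product integral $\prod_{s\le t}\big(1-P(V\in ds,\Delta=0)/P(V\ge s)\big)$. For $\varphi\ge0$,*
$$\sum_j\omega_j\varphi(V_{(j)})\to E\big[\Delta\varphi(V)/S^*(V)\big]$$
*almost surely and in $L_1$, provided that the limit is finite.*

*Proof.* Apply the randomized probability transform to $(V,\Delta)$ in lexicographic order. This gives a uniform variable $U$ of which $V$ is a function, and the $U_i$ order the sample as required.

Let $\pi(u)=P(\Delta=1\mid U=u)$. Then $(U,\Delta)$ has the law of a right censored observation from independent continuous variables with hazard rates $\pi(u)/(1-u)$ and $(1-\pi(u))/(1-u)$ on $(0,1)$. Any remaining mass is spread over $(1,2)$.

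On $\{\Delta=1\}$ we have
$$\exp\Big(-\int_0^U\frac{1-\pi(u)}{1-u}\,du\Big)=S^*(V).$$
Indeed, each atom $s\le V$ contributes the factor $1-P(V=s,\Delta=0)/P(V\ge s)$, and the rest of the integral is the continuous part of the hazard. The theorem of Stute and Wang now applies. □

**Proposition 3.3.** *Assume H1–H3. Let $a_L=\inf\{t:F_L(t)>0\}$, $\kappa=S_R(a_L)$ and $w_i=1_{\{A_i=0\}}/G(Z_i)$. Then $\kappa>0$ and*
$$\sum_{i=1}^n\Big|W_i-\frac{\kappa w_i}n\Big|\,(1+Z_i^2)\to0\quad\text{a.s.}\tag{3.1}$$

*Proof.* By H2, $Y>a_L$ and $S_R(Y)>0$ almost surely, so $\kappa>0$. We shall use the identity
$$\sum|x_i-y_i|=\sum x_i-\sum y_i+2\sum(y_i-x_i)_+.\tag{3.2}$$
We also use the continuity of product integration [8]. If finite measures $\nu_n$ have uniformly convergent distribution functions, and bounded monotone functions $r_n$ converge uniformly to a limit bounded away from zero, then the product integrals of $1-d\nu_n/r_n$ converge uniformly to that of the limit.

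*Step 1: deterministic bounds.* Let $I=\{i:A_i\ne2\}$ and $m=|I|$. For $i\in I$ we have $D_2(s)<N(s)$ whenever $s\ge Z_i$, so $v_i=1/(nF_n(Z_i-))$ is finite. At each observed value $s\ge\min_{i\in I}Z_i$,
$$\frac{N(s)}{nF_n(s)}-\frac{N(s-)}{nF_n(s-)}=\frac{D_0(s)+D_1(s)}{nF_n(s-)}.$$
Summing over the observed values from $s$ upward gives
$$r_n(s):=\sum_{i\in I}v_i1_{\{Z_i\ge s\}}=1-\frac{N(s-)}{nF_n(s-)}\le1.$$
Let $\nu_n$ put mass $v_i$ at each $Z_i$ with $A_i=1$. It follows that
$$S_n(t)=\prod_{s\le t}\big(1-\nu_n(\{s\})/r_n(s)\big).\tag{3.3}$$

Relabel $I$ as $1,\dots,m$ by increasing $Z$, placing $A=1$ first within ties, and set $\bar v_j=\sum_{l\ge j}v_l$. If $A_j=0$, then (3.3) reads
$$S_n(Z_j)=\prod_{l<j,\,A_l=1}(1-v_l/\bar v_l)>0.$$
Since $\bar v_j=\bar v_1\prod_{l<j}(1-v_l/\bar v_l)$, we obtain
$$W_j=\bar v_1\,1_{\{A_j=0\}}\frac{v_j}{\bar v_j}\prod_{l<j,\,A_l=0}\Big(1-\frac{v_l}{\bar v_l}\Big).$$
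The $v_l$ are nonincreasing and at least $1/n$, so
$$\frac1{m-l+1}\le\frac{v_l}{\bar v_l}\le\frac{nv_l}{m-l+1}.$$
Let $\omega_j$ be the weights of Lemma 3.2 for the subsample $(Z_i,1_{\{A_i=0\}})_{i\in I}$. The last two displays give
$$\sum_jW_j\le\sum_jv_j\le1,\qquad W_j\le\frac{\omega_j}{F_n(Z_j-)}.\tag{3.4}$$

*Step 2: the weights $v_i$.* We have
$$\frac{P(Z\in ds,A=2)}{P(Z\le s)}=\frac{dF_L(s)}{F_L(s)}$$
wherever $P(Z\le s)>0$. By the Glivenko–Cantelli theorem, $F_n(t-)\to F_L(t-)$ uniformly in $t\ge a$, almost surely, whenever $P(Z\le a)>0$.

Moreover, the $v_i$ are the weights of Lemma 3.2 for the sample $(-Z_i,1_{\{A_i\ne2\}})_{i\le n}$. Hence
$$\sum_{i\in I}v_i\to E\frac{1_{\{A\ne2\}}}{F_L(Z-)}=P(Y\wedge R>a_L)=\kappa.$$
The numbers $y_i=1/(nF_L(Z_i-))$, $i\in I$, also have a sum tending to $\kappa$. Given $\eta>0$, choose a quantile $a$ with
$$P(a_L<Y\wedge R\le a)>0,\qquad P(a_L<Y\wedge R<a)\le\eta.$$
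In $\sum(y_i-v_i)_+$, the indices with $Z_i\ge a$ contribute $o(1)$, and the others contribute at most $\eta+o(1)$. By (3.2), $\sum_{i\in I}|v_i-y_i|\to0$ almost surely.

*Step 3: the weights $W_i$.* By Step 2 and the weighted Glivenko–Cantelli theorem, the distribution function of $\nu_n$ converges uniformly to that of $1_{\{s>a_L\}}P(Y\ge s)\,dF_R(s)$. Likewise $r_n(s)\to P(Y\wedge R\ge s,\ Y\wedge R>a_L)$ uniformly.

Let $a\le b$ satisfy $P(Y\le a)>0$ and $P(Y\ge b)>0$. By H2, $F_L(a-)>0$ and $S_R(b)>0$. Thus (3.3) gives $S_n\to S_R/\kappa$ uniformly on $[a,b]$, and therefore
$$\max_{i:\,Z_i\in[a,b]}|nW_i-\kappa w_i|\to0.$$
By (2.2), $n^{-1}\sum w_i1_{\{Z_i\notin[a,b]\}}\to P(Y\notin[a,b])$, which can be made arbitrarily small. Also $\limsup\sum W_i\le\kappa$, by (3.4) and Step 2. A second use of (3.2) gives
$$\sum_i|W_i-\kappa w_i/n|\to0\quad\text{a.s.}\tag{3.5}$$

*Step 4: the upper tail.* The observations indexed by $I$ form an i.i.d. sequence with the conditional law given $A\ne2$, and this sequence is independent of $m$. Its censoring hazard is
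$$\frac{F_L(s-)P(Y\ge s)\,dF_R(s)}{E\big[F_L((Y\wedge R)-)1_{\{Y\wedge R\ge s\}}\big]}\le\frac{dF_R(s)}{P(R\ge s)}.$$
So $S^*\ge S_R$ for this subsample. Lemma 3.2 and (3.4) give, for all large $t$,
$$\limsup_n\sum_iW_iZ_i^21_{\{Z_i>t\}}\le\frac{E\,Y^21_{\{Y>t\}}}{F_L(t-)P(A\ne2)}.$$
The right side tends to zero as $t\to\infty$. The same holds for the weights $w_i/n$, by (2.2). Together with (3.5), this proves (3.1). □

The $L_1$ convergence in Lemma 3.2 and the independence noted in Step 4 also show that
$$U_n:=\sum_{j\in I}\omega_jZ_j^2\quad\text{is uniformly integrable.}\tag{3.6}$$

### 3.2. Covering numbers

Let $Q$ be the empirical measure of $m$ points of $\mathbb R^d$, and let $\mathcal N(\epsilon,\cdot)$ denote covering numbers in $L_2(Q)$. Parts (i), (ii) and (iv) below follow from standard results. Part (iii) uses Maurey's sampling argument [22] at several scales, in the spirit of Makovoz [19] and Carl [5].

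**Lemma 3.4.** *Let $\epsilon>0$. For every squashing function,*

(i) $\log\mathcal N(\epsilon,\mathcal F(k,B))\le C(B/\epsilon)^p$;

(ii) $\log\mathcal N(\epsilon,\mathcal F(k,B))\le Ck\log(2+B/\epsilon)$.

*For the threshold we also have*

(iii) $\log\mathcal N(\epsilon,\mathcal F(k,B))\le Ck\log\big(1+(B/\epsilon)^p/k\big)$;

(iv) $\log\mathcal N(\epsilon,T_K\mathcal F(k,B))\le Ck\log(2+m^d/k)+Ck\log(2+K/\epsilon)$.

*Proof.* In (i)–(iii) we may take $B=1$ and $\epsilon<1$. Let $\mathcal H$ consist of the indicators of open and closed half-spaces, together with $0$ and $1$. It has at most $Cj^d$ restrictions to any $j$ points. Haussler's packing lemma [10], in its form for shatter functions [20, Lemma 5.14], therefore gives
$$\mathcal N(r,\mathcal H)\le Cr^{-2d},\qquad0<r\le1.\tag{3.7}$$
For $d=1$ this is immediate from quantiles.

(i) If a class bounded by $1$ has covering numbers at most $Cr^{-V}$, its closed convex hull has entropy $O(\epsilon^{-2V/(V+2)})$, with a constant depending only on $C$ and $V$ [25, Theorem 2.6.9]. Since $\sigma(t)=\int_0^11_{\{\sigma(t)>s\}}\,ds$, the class $\mathcal F(k,1)$ lies in the closed convex hull of $\mathcal H\cup-\mathcal H$. Take $V=2d$.

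(ii) Composing a $j$-dimensional linear space of functions with a fixed monotone map into $[0,1]$ gives a class with covering numbers at most $(2+1/\epsilon)^{Cj}$ [25, Theorem 2.6.7, Lemmas 2.6.15 and 2.6.18]. Apply this to each neuron with radius $\epsilon/2$, and cover the outer weights in $\ell_1$ with radius $\epsilon/2$.

(iii) Put $t=\epsilon^{-p}/k$. If $t\le2$, use (i). Let $t>2$, and let $l_*$ be the least integer with $2^{l_*}\ge\sqrt k$. For $0\le l\le l_*$, choose a net $\mathcal H_l\subset\mathcal H$ of radius $r_l=2^{-l}\epsilon\sqrt k\le1$. By (3.7), we can arrange that
$$|\mathcal H_l|\le Ck\,t^{d+1}4^{dl}.$$
Assign to each element of $\mathcal H_l$ a parent in $\mathcal H_{l-1}$ at distance at most $r_{l-1}$. Let $\mathcal D_l$ consist of zero and the differences, with both signs, between elements of $\mathcal H_l$ and their parents.

Given $f\in\mathcal F(k,1)$, move each of its $k+1$ indicators to $\mathcal H_{l_*}$ and follow the parents. Then $f$ is within $\epsilon$ of $f_0+\sum_{l=1}^{l_*}f_l$. Here $f_0$ lies in the span of $k+1$ elements of $\mathcal H_0$, and $f_l$ lies in the convex hull of $\mathcal D_l$.

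Let $m_l=\lceil k2^{-l}\rceil\le2k2^{-l}$. An average of $m_l$ independent elements of $\mathcal D_l$ with mean $f_l$ has mean squared error at most $r_{l-1}^2/m_l$. So some such average is within $2\epsilon2^{-l/2}$ of $f_l$. Hence $f$ is within $6\epsilon$ of an affine space of dimension at most $k+1$. This space is determined by a multiset of size $k+1$ in $\mathcal H_0$ and multisets of size $m_l$ in $\mathcal D_l$.

A set with $M$ elements has at most $(e(1+M/j))^j$ multisets of size $j$. The logarithm of the number of affine spaces is thus at most
$$C\sum_{l\ge0}k2^{-l}(\log t+l)\le Ck\log t.$$
By (i), $\mathcal F(k,1)$ is covered by $e^{Ck}$ balls of radius $k^{-1/p}=t^{1/p}\epsilon$. Enlarge each radius by $6\epsilon$. The intersection of one enlarged ball with one affine space is covered by $(Ct)^{k+1}$ balls of radius $\epsilon$. Therefore $\log\mathcal N(7\epsilon,\mathcal F(k,1))\le Ck\log(1+t)$, and rescaling $\epsilon$ proves (iii).

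(iv) On the support of $Q$, the class lies in a union of at most $(e(1+Cm^d/k))^{k+1}$ linear spaces of dimension at most $k+1$. Apply the fact quoted in (ii) to each of them, with the monotone map $T_K/K$. □

We shall combine (iv) with the inequality
$$\log(2+n^d/k)\le C\log(1+n^p/k),\qquad1\le k\le n.\tag{3.8}$$
It is clear for $d=1$. For $d\ge2$ it follows from $n^p/k\ge n^{1/3}$.

### 3.3. Proof of Theorem 3.1

In both cases $\Gamma_n=o(n)$. For large $n$, all $K\ge1$, all $\epsilon\le1$ and every empirical measure of $n$ points, we claim that
$$\log\mathcal N(\epsilon,T_K\mathcal F_n)\le C\,\Gamma_n(K/\epsilon)^2.\tag{3.9}$$
For general $\sigma$ this follows from parts (i) and (ii) of Lemma 3.4. For the threshold with $B_n\le n$, it follows from (iii). For the threshold with $B_n>n$, the condition $\Phi_n=o(n)$ forces $k_n\le n$, and we use (iv) and (3.8).

Pollard's inequality [9, Theorem 9.1] states that, for a class $\mathcal G$ with values in $[0,b]$,
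$$P\Big\{\sup_{g\in\mathcal G}|P_ng-Pg|>\eta\Big\}\le8\,E\mathcal N_1(\eta/8,\mathcal G)\,e^{-n\eta^2/(128b^2)}.\tag{3.10}$$
Here $P_n$ is the empirical measure and $\mathcal N_1$ is the covering number in $L_1(P_n)$.

*Part (a).* Fix integers $K$ and $M$. Apply (3.9) and (3.10) to the functions $(w\wedge M)(T_Kf(x)-T_Kz)^2$, $f\in\mathcal F_n$. The deviation probabilities decrease exponentially, so the uniform deviation tends to zero almost surely. We can let $M\to\infty$ because $E(w-M)_+\to0$. Using (2.2) and (3.1), we obtain
$$\sup_{f\in\mathcal F_n}\Big|\sum_iW_i(T_Kf(X_i)-T_KZ_i)^2-\kappa E(T_Kf(X)-T_KY)^2\Big|\to0\quad\text{a.s.}\tag{3.11}$$

Let $q^K(x)=E(T_KY\mid X=x)$, $s_K=E(T_KY-q^K(X))^2$ and $s_\infty=E(Y-q(X))^2$. By H3, $\|q^K-q\|\to0$ and $s_K\to s_\infty$.

Each fixed network $g$ eventually belongs to $\mathcal F_n$, and $\mathcal R_n(g)\to\kappa E(g(X)-Y)^2$ by (3.1). Networks with a bounded nonconstant activation are dense in $L_2(\mu)$ [12, Theorem 1]. Thus (2.1) gives $\limsup\mathcal R_n(\tilde q_n)\le\kappa s_\infty$. Since $T_K$ is a contraction, (3.11) now yields
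$$\kappa\big(s_K+\|T_K\tilde q_n-q^K\|^2\big)-o(1)\le\mathcal R_n(\tilde q_n)\le\kappa s_\infty+o(1).$$
Letting $K\to\infty$ through the integers, we conclude that almost surely
$$\mathcal R_n(\tilde q_n)\to\kappa s_\infty,\qquad\lim_{K\to\infty}\limsup_n\|T_K\tilde q_n-q\|=0.\tag{3.12}$$
For $K'\ge K$ we have $\|T_K\tilde q_n-T_Kq\|\le\|T_{K'}\tilde q_n-q\|$. This proves almost sure convergence in (a), and convergence in the mean follows by boundedness.

*Part (b).* We have $J_n\to\infty$, $\Gamma_nJ_n^8=o(n)$ and $J_n=O(n^{1/9})$. By (3.9) and (3.10), for fixed $\eta\in(0,1]$ and large $n$,
$$P\Big\{\max_{1\le K\le J_n}\sup_{f\in\mathcal F_n}\big|\|T_Kf\|_n^2-\|T_Kf\|^2\big|>\eta\Big\}\le8e^{-n\eta^2/(256J_n^4)}.\tag{3.13}$$
These bounds are summable. By (3.1) and (3.12), $V_n\to EY^2-s_\infty=\|q\|^2$.

Part (a) and (3.13) show that each fixed $K$ eventually satisfies the inequality in (2.3). Hence $K_n\to\infty$, and $q_n=T_{K_n}\tilde q_n$ satisfies $\limsup\|q_n\|^2\le\|q\|^2$. On the other hand, since $q\ge0$,
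$$\liminf_n\langle q_n,q\rangle\ge\sup_K\lim_n\langle T_K\tilde q_n,q\rangle=\sup_K\langle T_Kq,q\rangle=\|q\|^2.$$
Therefore $\|q_n-q\|\to0$ almost surely.

For convergence in the mean, fix $t$ with $P(Z<t)>0$. We have $W_i\ge1_{\{A_i=0\}}/n$ and $F_n(t-)\ge N(t-)/n$. So $\sum W_i$ and $F_n(t-)$ stay above positive constants outside an event of exponentially small probability. Also, (3.4) gives $\mathcal R_n(0)\le t^2+U_n/F_n(t-)$. Together with (3.13), this shows that
$$\|q_n\|^2\le V_n+2\le C'(1+U_n)$$
outside an event of probability $o(J_n^{-2})$, where $C'$ depends on the law of the data. Since $\|q_n\|\le J_n$ always, (3.6) shows that $\|q_n\|^2$ is uniformly integrable. This completes the proof. □

## 4. Sharpness study

We call $(\mathcal F_n)$ *universally consistent* if $\|T_K\tilde q_n-q\|\to0$ in probability for every $K$, every law satisfying H1 and H2 with $Y\le K$, and every least squares estimator (2.1). This is weaker than the conclusion of Theorem 3.1.

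Three models suffice for the converse. Let $\mu_0$ be the uniform law on the unit ball of $\mathbb R^d$.

- **First model:** $Y=1$. The covariate is drawn from $\mu_0$ with a small fixed probability $\alpha_0$, and is $0$ otherwise.
- **Second model:** $Y=1$ and $X\sim\mu_0$.
- **Third model:** $Y=2+\varepsilon$ and $X\sim\mu_0$, where $\varepsilon$ is an independent symmetric sign.

In each model, $L$ is uniform on $(0,1/2)$, $R$ is uniform on $(4,5)$, and $K=3$. No observation is censored, and $W_i=1/n$.

### 4.1. Results

**Theorem 4.1.** *Let $\sigma$ be a squashing function, let $k_n,B_n\to\infty$, and let $c>0$. Suppose that along some subsequence $\Phi_n\ge cn$ and one of the following holds:*

(i) *$k_n\ge cn$;*

(ii) *$k_n=o(n)$ and $\Phi_n/n\to\infty$;*

(iii) *$k_n=o(n)$, and either $k_n\log B_n=O(n)$, or $\sigma$ is the threshold and $\Phi_n=O(n)$.*

*Then $(\mathcal F_n)$ is not universally consistent. In case (i), a sequence of exact minimizers is inconsistent in the first model. In case (ii), some estimator satisfying (2.1) is inconsistent in the second model. In case (iii), every estimator satisfying (2.1) is inconsistent in the third model.*

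**Corollary 4.2.** *Let $k_n,B_n\to\infty$. For the threshold activation, $(\mathcal F_n)$ is universally consistent if and only if*
$$k_n\log\Big(1+\frac{(B_n\wedge n)^{2d/(d+1)}}{k_n}\Big)=o(n).$$
*For every squashing function, the conditions in Table 1 are necessary and sufficient in the stated regimes.*

TABLE 1. Exact conditions for an arbitrary squashing function

| Regime | Universal consistency holds if and only if |
|---|---|
| $k_n\asymp n^\alpha$ and $B_n\asymp n^\beta$, with $\alpha,\beta>0$ | $\alpha<1$ or $\beta<\frac{d+1}{2d}$ |
| $\liminf k_n/n>0$ | $B_n=o(n^{(d+1)/(2d)})$ |
| $d\ge2$ and $n^\beta\le B_n\le n^{\beta'}$, with $\frac{d+1}{2d}<\beta\le\beta'$ | $k_n=o(n/\log n)$ |

The constructions use threshold neurons. They transfer to any squashing function because
$$\sigma(\lambda t+\sqrt\lambda)\to1_{[0,\infty)}(t)\quad\text{boundedly for every }t,\text{ as }\lambda\to\infty.\tag{4.1}$$

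Our building blocks are ridge functions with vanishing moments, a device used for entropy lower bounds in [23]; see also [19]. Let
$$\psi=2^{-d}\sum_{j=0}^d(-1)^j\binom dj1_{[j,j+1)},\qquad g_\theta(x)=\psi\Big(\frac{u\cdot x-t}\delta\Big),\qquad0<\delta\le\frac1{d+1}.$$
Here $\theta=(u,t)$ is uniform on $S^{d-1}\times[-2,2]$. Each $g_\theta$ is bounded by $1$ in absolute value, and is a threshold network with $d+2$ neurons and total weight $2$. For independent $\theta,\theta'$, put $\rho=\int g_\theta g_{\theta'}\,d\mu_0$.

**Lemma 4.3.** *Let $v=\frac\delta4\int\psi^2$. For $|x|\le1$ we have $E_\theta g_\theta(x)=0$ and $E_\theta g_\theta(x)^2=v$. Moreover, with $C_1$ depending only on $d$,*
$$\sup_\theta\int g_\theta^2\,d\mu_0\le C_1v,\qquad E\rho=0,\qquad E\rho^2\le C\delta^{d+2}.$$

*Proof.* The identities follow by integrating in $t$. The first inequality holds because $g_\theta$ is supported on a slab of width $(d+1)\delta$.

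For the last one, note that $|\hat\psi(\tau)|\le|\sin(\tau/2)|^d$, so $|\hat\psi(\tau)|^2\le|\tau|^{d-1}$. Let $h$ be $g_{\theta'}$ times the density of $\mu_0$. For fixed $u$, the Fourier transform of $t\mapsto\rho$ has modulus $\delta|\hat\psi(\delta\tau)||\hat h(\tau u)|$. Plancherel's theorem and polar coordinates give
$$E_\theta\rho^2\le C\delta^{d+1}E_u\int|\tau|^{d-1}|\hat h(\tau u)|^2\,d\tau\le C\delta^{d+1}\int h^2\,dx\le C\delta^{d+2}.\qquad\square$$

The next lemma shows that $o(n)$ neurons can fit random signs. We sample the slabs from a law tilted toward those that agree unusually well with the signs.

**Lemma 4.4.** *Suppose that $k_n=o(n)$ and $\Phi_n\ge cn$ along a subsequence. Let $m=n$ or $m=3n$. Let $X_1,\dots,X_m\sim\mu_0$ and symmetric signs $\varepsilon_1,\dots,\varepsilon_m$ be independent. Along the subsequence there is a random threshold network $f$, with at most $k_n$ neurons and total weight at most $B_n/2$, such that*
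$$E\|f-\varepsilon\|_m^2+E\int f^2\,d\mu_0\le\frac{Cn}{\Phi_n}+o(1),\qquad E\,\frac1m\sum_i\varepsilon_if(X_i)\to1.$$

*Proof.* We must have $d\ge2$, since for $d=1$ we would get $\Phi_n\le k_n\log(1+n/k_n)=o(n)$.

*Step 1: parameters.* Put $\Lambda=\Phi_n/k_n\to\infty$. For large $n$ we have $e^\Lambda\le n^3$ and
$$B_n^p\ge k_n(e^\Lambda-1)\ge cn\,\frac{e^\Lambda-1}\Lambda\ge ne^{\Lambda/2}.\tag{4.2}$$
Choose
$$\delta=(ne^{\Lambda/8})^{-1/d},\qquad s=\frac\Lambda{12dC_1},\qquad\gamma=\sqrt{\frac s{mv}},\qquad a=\frac1{\gamma v}.$$
Then $n^{-11/16}\le\delta\le e^{-\Lambda/(3d)}$. Consequently
$$\gamma\to0,\qquad m\delta^de^{C_1s}\to0,\qquad se^{C_1s}\delta^{1/2}\to0.\tag{4.3}$$
Also $a^2=m/(sv)\le Cn^{2/p}e^{\Lambda/(8d)}$, so (4.2) gives $a=o(B_n)$.

*Step 2: an infinite network.* Define
$$\pi(\theta)=\prod_{i=1}^m\big(1+\gamma\varepsilon_ig_\theta(X_i)\big)>0,\qquad\Pi=E_\theta\pi(\theta),\qquad\bar f(x)=a\,E_\theta[\pi(\theta)g_\theta(x)].$$
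Averaging over the data gives $E\pi(\theta)=1$ and $E\pi(\theta)\pi(\theta')=\lambda_m$, where $\lambda_j=(1+\gamma^2\rho)^j$. Since $|\rho|\le C_1v$,
$$|\lambda_j-1|\le se^{C_1s}|\rho|/v,\qquad j\le m.$$
Let $\rho_2=\int g_\theta^2g_{\theta'}^2\,d\mu_0$. Then $0\le\rho_2\le C_1v$ and $E\rho_2=v^2$, so $E\rho_2^2\le C_1v^3$. Lemma 4.3 and the Cauchy–Schwarz inequality give, for $j\le m$,
$$\begin{aligned}E|\lambda_j-1|&\le Cse^{C_1s}\delta^{d/2},\\a^2E[\lambda_j\rho]=a^2E[(\lambda_j-1)\rho]&\le Cm\delta^de^{C_1s},\\v^{-2}E[|\lambda_j-1|\,\rho_2]&\le Cse^{C_1s}\delta^{(d-1)/2}.\end{aligned}\tag{4.4}$$
All three bounds tend to zero by (4.3). The first shows that $\operatorname{Var}\Pi\to0$, and the second that $E\int\bar f^2d\mu_0\to0$.

Let $\pi_1$ be the product $\pi$ without its first factor. Then
$$\bar f(X_1)=a\,E_\theta[\pi_1g_\theta(X_1)]+\varepsilon_1v^{-1}E_\theta[\pi_1g_\theta(X_1)^2].$$
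The first term has second moment $a^2E[\lambda_{m-1}\rho]$. The coefficient of $\varepsilon_1$ has mean $1$ and variance $v^{-2}E[(\lambda_{m-1}-1)\rho_2]$. By (4.4) and symmetry, $E\|\bar f-\varepsilon\|_m^2\to0$.

*Step 3: sampling.* If $\Pi>2$, set $f=0$. This event has probability tending to zero. Otherwise draw $k'=\lfloor k_n/(d+2)\rfloor$ independent parameters $\theta_j$ with density $\pi/\Pi$, and set
$$f=\frac{a\Pi}{k'}\sum_{j=1}^{k'}g_{\theta_j}.$$
The total weight is at most $4a\le B_n/2$. Given the data, $f(x)$ has mean $\bar f(x)1_{\{\Pi\le2\}}$ and variance at most $(2a^2/k')E_\theta[\pi g_\theta(x)^2]$. Both at $x=X_i$ and at a fixed point of the ball, the expectation of this bound equals
$$\frac{2a^2v}{k'}=\frac{2m}{sk'}\le\frac{Cn}{\Phi_n}.$$
Together with Step 2, this gives both assertions. □

*Proof of Theorem 4.1.* We work along the given subsequence. In cases (i) and (ii), the estimator is the constant $1$ for all other $n$.

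*Case (i).* Here $B_n^p\ge\Phi_n\ge cn$. Take $j=\lfloor cn/(d+2)\rfloor$ and $\delta=j^{-1/d}$, so that $jv\ge1/C$. Let $g_1,\dots,g_j$ be independent copies of $g_\theta$, let $\xi$ be a vector of $j$ independent symmetric signs, and let $X'\sim\mu_0$. These are independent of each other and of the data. For $z\in\mathbb R^j$ write
$$h_z=(jv)^{-1/2}\sum_lz_lg_l,$$
and let $\mathbf G$ be the Gram matrix of the $g_l$ in $L_2(\mu_0)$. Lemma 4.3 gives $Eh_\xi(X')^2=1$, $Eh_\xi(X')^4\le3+(jv)^{-1}$ and $E\|\mathbf G\|_{HS}^2\le jC_1^2v^2+Cj^2\delta^{d+2}$.

Replace the thresholds in the $g_l$ by the neurons (4.1), with $\lambda$ large depending on $n$. By bounded convergence we still have
$$Eh_\xi(X')^2\ge\tfrac12,\qquad Eh_\xi(X')^4\le C,\qquad E\|\mathbf G\|_{HS}^2\le Cjv^2.$$
The Paley–Zygmund inequality gives $P\{|h_\xi(X')|\ge1/2\}\ge c_0$, where $c_0>0$ depends only on $d$.

In the first model, let $\mathbf P$ be the orthogonal projection of $\mathbb R^j$ onto the span of the vectors $(g_l(X_i))_{l\le j}$, $i\le n$. Its expected rank is at most $1+\alpha_0n$. Since $\operatorname{tr}(\mathbf{PG})\le(\operatorname{rank}\mathbf P)^{1/2}\|\mathbf G\|_{HS}$,
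$$Eh_{\mathbf P\xi}(X')^2=\frac{E\operatorname{tr}(\mathbf{PG})}{jv}\le C\sqrt{\frac{1+\alpha_0n}j}.$$
Fix $\alpha_0=\alpha_0(c,d)$ so that this is at most $c_0/32$ for large $n$. Then $h=h_{\xi-\mathbf P\xi}$ vanishes at every $X_i$, and $P\{|h(X')|\ge1/4\}\ge c_0/2$.

The vector $\xi-\mathbf P\xi$ has $\ell_1$ norm at most $j$, so $h$ has total weight at most $2\sqrt{j/v}\le Cj^{1/p}$. Hence $\tilde q_n=1+\tau h$ belongs to $\mathcal F_n$ for a small fixed $\tau\in(0,1]$ and large $n$. It has empirical risk zero, while
$$E\|T_3\tilde q_n-q\|^2\ge\alpha_0c_0\tau^2/32.$$
For each $n$, fix values of $\xi$ and the $g_l$ for which this inequality persists. The error is bounded, so it does not tend to zero in probability.

*Case (ii).* Apply Lemma 4.4 with $m=3n$. Its first bound tends to zero. With probability tending to one, at least $n$ signs are positive, and the first $n$ points carrying such signs form an i.i.d. sample from $\mu_0$.

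By Markov's inequality and (4.1), there is therefore a sequence $e_n\to0$ with the following property. In the second model, with probability tending to one, $\mathcal F_n$ contains a network $f$ with
$$\mathcal R_n(f)=\|f-1\|_n^2<e_n,\qquad\|f\|<1/2.$$
Let $\tilde q_n$ be such a network when one exists, and the constant $1$ otherwise. Then (2.1) holds, and $\|T_3\tilde q_n-q\|\ge1/2$ with probability tending to one.

*Case (iii).* Consider the third model, and take $f$ from Lemma 4.4 with $m=n$. Choose a constant $t\in(0,1/2]$ such that $E\|f\|_n^2\le1/t$ for large $n$. The network $2+tf$ has total weight at most $B_n$. Using (4.1), we get
$$E\inf_{\mathcal F_n}\mathcal R_n\le E\|tf-\varepsilon\|_n^2\le1-t+o(1).$$
By Markov's inequality, the infimum is below $1-t/2$ with probability bounded away from zero. On this event, every estimator (2.1) satisfies, for large $n$,
$$\|T_3\tilde q_n-2\|_n\ge1-\sqrt{1-t/2+e_n}\ge t/5.\tag{4.5}$$

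It remains to show that this empirical error forces an error under $\mu_0$. We use symmetrization with a long second sample, as in Devroye [6]. Let $\mathcal G_n=\{(T_3f-2)^2/4:f\in\mathcal F_n\}$, a class with values in $[0,1]$, and let $\eta=t^2/100$.

There is a constant $D$ such that, for every fixed $\epsilon>0$ and integer $M\ge2$, all large $n$ and every empirical measure of $Mn$ points,
$$\log\mathcal N(\epsilon,\mathcal G_n)\le Dn.\tag{4.6}$$
This follows from Lemma 3.4(ii) when $k_n\log B_n=O(n)$. For the threshold it follows from Lemma 3.4(iii), (iv) and (3.8). The constant $D$ does not depend on $\epsilon$ or $M$, because they enter those bounds only through additive terms of order $k_n=o(n)$.

Let $\mathcal E_n$ be the event that some $g\in\mathcal G_n$ has $P_ng\ge\eta$ and $\int g\,d\mu_0\le1/M$. Add $(M-1)n$ independent points from $\mu_0$. On $\mathcal E_n$, with conditional probability at least $1/2$, the sum of this $g$ over all $Mn$ points is at most $3n$.

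Condition on the unordered pooled sample, and take a cover as in (4.6) of radius $\eta/(2M)$, with centres taking values in $[0,1]$. On the event just described, some centre $g'$ has total sum at most $4n$ and satisfies $\sum_{i\le n}g'(X_i)\ge\eta n/2$.

The first $n$ points are a sample without replacement from the pool. The exponential moments of their sum are at most those for sampling with replacement [11, Theorem 4]. Since $M^y\le1+(M-1)y$ on $[0,1]$, each centre with total sum at most $4n$ satisfies
$$E\,M^{\sum_{i\le n}g'(X_i)}\le\big(1+4(M-1)/M\big)^n\le e^{4n}.$$
Markov's inequality and a union bound give
$$P(\mathcal E_n)\le2\exp\big\{n\big(D+4-\tfrac\eta2\log M\big)\big\},$$
which tends to zero for a large fixed $M$. By (4.5), we then have $\|T_3\tilde q_n-q\|^2>4/M$ with probability bounded away from zero. □

*Proof of Corollary 4.2.* Sufficiency follows in every case from Theorem 3.1.

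Let $\sigma$ be the threshold, and suppose that $\Phi_n\ne o(n)$. Pass to a subsequence on which $k_n/n$ and $\Phi_n/n$ converge in $[0,\infty]$, the second to a positive limit. One of the three cases of Theorem 4.1 then applies.

In the first two rows of Table 1, failure of the condition gives $k_n\ge cn$ and $(B_n\wedge n)^p\ge cn$ along a subsequence, for some $c>0$. Hence $\Phi_n\ge cn\log2$, and case (i) applies.

In the third row, $(B_n\wedge n)^p\ge n^{1+\eta}$ for some $\eta>0$, so $\Phi_n\ge\eta(k_n\wedge n)\log n$. If $k_n\ne o(n/\log n)$, then $\Phi_n\ge cn$ along a subsequence. Pass to a further subsequence as above. If neither (i) nor (ii) applies, then $k_n=o(n)$ and $\Phi_n=O(n)$. It follows that $k_n\log B_n=O(n)$, and case (iii) applies. □

### 4.2. Interpretation and conclusion

Consistency can be secured by limiting either the width or the outer weights, and their product in (1.1) need not be controlled. The counterexamples involve no censoring. Hence, in all the cases of Corollary 4.2, twice censoring under H1 and H2 permits exactly the same network growth as complete data. This remains true when the censoring laws have atoms or the observation probability approaches zero. In those cases, universal convergence in probability for bounded responses is also equivalent to almost sure convergence, with the clipping rule (2.3), for all square integrable responses.

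The converse has two limits. First, it concerns all estimators satisfying (2.1). In case (ii) the inconsistent estimator is only shown to be an approximate minimizer, and in cases (i) and (ii) a carefully selected minimizer may still converge. Second, the characterization for arbitrary sequences $(k_n,B_n)$ is proved only for the threshold. For other squashing functions, Theorems 3.1 and 4.1 leave some sequences outside Table 1 undecided.
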